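\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ee}{\mathbf{e}}

\title{How Many Measurements Does the Implicit Prior Algorithm Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The implicit prior algorithm of Kadkhodaie and Simoncelli alternates a diffusion denoiser with projection onto the measurements. For sparse vectors in $\R^d$, the existing guarantee for its deterministic version requires more than $3d/5$ measurements. We analyze the unmodified iteration in the compressive regime. With a Bernoulli--Gaussian prior and a slow geometric noise schedule, it stably recovers $s$-sparse vectors from $O(s\log(d/s))$ measurements, gaining a constant factor in accuracy every $O(d/m)$ steps. For signals drawn from the prior, $0.43\,s\log(d/s)$ random measurements suffice asymptotically. This matches the threshold of Bayes-optimal message passing and is $4.6$ times fewer than $\ell^1$ minimization needs. For other priors the algorithm can be far from compressive. We prove that its worst-case threshold over low-rank Gaussian mixtures is exactly $m/d=1/2$, whatever the noise schedule. Below the same ratio, stochastic solvers such as RePaint and DDNM can need exponentially many steps, even when given the true prior.
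\end{abstract}

\section{Introduction}

We study the recovery of $\hat x\in\R^d$ from $m<d$ measurements
\[ y=A\hat x \]
when prior knowledge is available through the denoisers $D_\sigma$ of a diffusion model. If $A$ has orthonormal rows, the simplest method is to denoise, restore the measured component, lower the noise level, and repeat:
\begin{equation}\label{eq:ipa}
x_{n+1}=A^Ty+(I-A^TA)D_{\sigma_n}(x_n),\qquad x_0=0 .
\end{equation}
This is the deterministic form of the implicit prior algorithm \cite{KS}. The same replacement step underlies several widely used solvers \cite{Song,RePaint,DDNM}.

Leong and Traonmilin \cite{LT} interpreted \eqref{eq:ipa} as projected gradient descent with varying projections, and proved convergence for low-rank Gaussian mixture models (LR-GMMs). They asked how many observations are needed and what role the noise schedule plays. For sparse vectors, however, their hypothesis implies $m>3d/5$ (see Section~\ref{sec:setup}), and their rate starts only after an unspecified burn-in.

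The difficulty with $m\ll d$ is that one step corrects only a fraction $\alpha=m/d$ of the error. A denoiser can erase so small a correction. At a noise level low enough to keep it, the denoiser also keeps its own earlier mistakes, which have order $1/\alpha$ steps in which to accumulate. We show that for sparse priors with Gaussian amplitudes they do not accumulate, down to the message-passing threshold. For other priors, no schedule keeps the correction.

\paragraph{Contributions.}
\begin{itemize}
\item For the Bernoulli--Gaussian prior we prove linear convergence, with no burn-in and with stability to noise, under the classical restricted isometry property (Theorem~\ref{th:det}, Corollary~\ref{cor:rip}).
\item For random measurements, $(2s_*+o(s))\log(d/s)$ rows suffice, where $s_*\le s$ is an explicit effective sparsity (Theorem~\ref{th:sharp}). Under the prior, $s_*\approx0.214\,s$.
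\item Over LR-GMMs of sublinear complexity, the worst-case threshold is exactly $m/d=1/2$ (Theorem~\ref{th:half}). The lower bound holds even for schedules chosen with knowledge of $\hat x$.
\item The barrier at $1/2$ extends to a class of stochastic solvers, for exponentially many steps (Theorem~\ref{th:stoch}). On the same signals, \eqref{eq:ipa} with a \emph{mismatched} prior needs only about $2s\log(d/s)$ measurements.
\end{itemize}

\section{Background and Related Work}

\paragraph{Guarantees for diffusion priors.}
Posterior sampling is nearly optimal for compressed sensing \cite{Jalal}, but is intractable in general under cryptographic assumptions \cite{Gupta}. Apart from \cite{LT}, the closest result is due to Lee, Xu and Chi \cite{LXC}. They show that annealed Langevin dynamics with a Bernoulli--Gaussian prior recovers sparse signals from order $s\log^4d$ sub-Gaussian measurements. They assume a lower bound on the nonzero entries, and use $\widetilde O(d^6/(ms^2))$ steps, up to powers of the noise level and failure probability. We need at most about $2s\log(d/s)$ measurements, no such lower bound, and $O(d/m)$ steps per digit. Their work also covers posterior sampling and score errors, which ours does not. Poor reconstructions by projection-based samplers have been reported empirically \cite{MCG}.

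\paragraph{Thresholding with continuation.}
Alternating projections with a decreasing threshold predate diffusion models \cite{Gul,SL0}. With the exact projection onto sparse vectors, global convergence is known under a condition equivalent to $\delta_\Sigma^2<1/2$ below \cite{QD,HLN}. Our Proposition~\ref{prop:any} extends that condition to the denoiser of any prior. Our picture of \eqref{eq:ipa} as a greedy method is indebted to stagewise matching pursuit \cite{StOMP} and adaptive successive decoding \cite{JB}. Charging false selections to the scales of the signal is in the spirit of \cite{Zhang}.

\paragraph{Sharp thresholds.}
As $s/d\to0$, $\ell^1$ minimization needs $(2+o(1))s\log(d/s)$ Gaussian measurements, whatever the amplitudes \cite{DT,ALMT}. Approximate message passing (AMP) can exploit the amplitude distribution \cite{BM,Krz,Tak}. AMP and its denoiser-based version \cite{DAMP} enlarge the data step of \eqref{eq:ipa} by a factor $d/m$ and add an Onsager correction. Our results concern the iteration with neither modification.

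\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\ee_j$ for the standard basis. For an index set $T$, $x_T$ is the restriction of $x$ (padded with zeros when needed) and $B_T$ is a column submatrix. Absolute values and positive parts act entrywise. A \emph{Haar matrix} has orthonormal rows spanning a uniformly random subspace, independent of $\hat x$. It is obtained by orthonormalizing a Gaussian matrix. ``With high probability'' means with probability tending to one.

\section{Problem Setup}\label{sec:setup}

Throughout, $AA^T=I_m$, and
\[ \alpha=m/d,\qquad B=\alpha^{-1/2}A,\qquad Q=A^TA,\qquad P=I-Q . \]
We observe $y=A\hat x+\sqrt\alpha\,\xi$, with $\xi=0$ except in Theorem~\ref{th:det} and Corollary~\ref{cor:rip}. A prior $p$ defines $D_\sigma(x)=\E[U\mid U+\sigma Z=x]$, where $U\sim p$ and $Z\sim\mathcal N(0,I)$.

An LR-GMM is a prior $\sum_{k=1}^K\pi_k\mathcal N(0,\Pi_k)$, where the $\Pi_k$ are orthogonal projectors. When their ranks are equal,
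\begin{equation}\label{eq:gmm}
D_\sigma(x)=\frac1{1+\sigma^2}\sum_k w_k\Pi_kx,\qquad w_k\propto\pi_k\exp\Big(\frac{\|\Pi_kx\|^2}{2\sigma^2(1+\sigma^2)}\Big),\quad \sum_k w_k=1 .
\end{equation}

Let $\Sigma$ be the support of $p$. Let $\delta_\Sigma$ be the least constant with $\|(I-\mu A^TA)v\|\le\delta_\Sigma\|v\|$ on $\Sigma-\Sigma$; for \eqref{eq:ipa} the step size is $\mu=1$. The hypothesis of \cite{LT} is $\delta_\Sigma\beta<1$, where $\beta$ is the restricted Lipschitz constant of the projection onto $\Sigma$. For $s$-sparse vectors with $s<d$,
\[ d\,\delta_\Sigma^2\ge\|I-\mu A^TA\|_F^2\ge d-m . \]
Also $\beta^2\ge5/2$: project $(\ee_1+\ee_2)/2$ to $\ee_2/2$ and compare with $\ee_1$, after padding with $s-1$ large entries. The hypothesis therefore forces $m>3d/5$ for every $\mu$.

\section{Theoretical Framework}

\subsection{Preliminaries}

The Bernoulli--Gaussian prior $p_\rho=((1-\rho)\delta_0+\rho\,\mathcal N(0,1))^{\otimes d}$, $\rho\le1/4$, is an LR-GMM on the coordinate subspaces. By Bayes' rule its denoiser acts entrywise as
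\begin{equation}\label{eq:den}
(1+\sigma^2)D_\sigma(u)=u-\lambda\,g_\Lambda(u/\lambda),\qquad g_\Lambda(v)=\frac{v}{1+e^{\Lambda(v^2-1)}},
\end{equation}
where
\[ \Lambda(\sigma)=\log\Big(\frac{1-\rho}{\rho}\sqrt{1+\sigma^{-2}}\Big),\qquad \lambda(\sigma)^2=2\sigma^2(1+\sigma^2)\Lambda(\sigma). \]
This is a smoothed hard threshold at level $\lambda$. Differentiation gives $d\log\lambda/d\log\sigma\in[1/2,2]$.

\begin{defn}[Schedule]
For $\eps\in(0,1/10]$ and $\kappa\in(0,\eps^2/10]$, the $(\eps,\kappa)$-schedule is $\sigma_n=\sigma_0e^{-\kappa\alpha n}$, with $\lambda(\sigma_0)=2\alpha/\eps$. We put $\lambda_n=\lambda(\sigma_n)$ and $\tau_n=\lambda_n/\alpha$, so that
\begin{equation}\label{eq:ratio}
\tau_0=2/\eps,\qquad e^{-2\kappa\alpha}\le\tau_{n+1}/\tau_n\le e^{-\kappa\alpha/2}.
\end{equation}
\end{defn}

\begin{defn}[Effective sparsity]
For $x\in\R^d$, let $s_*(x)=\sup_{t>0}t^{-2}\sum_{i:|x_i|\le t}x_i^2$.
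\end{defn}
We have $s_*(x)\le\|x\|_0$, with equality when all nonzero entries have the same magnitude.

\subsection{General results}\label{sec:general}

Our main tool is deterministic. Condition (A1) below is a restricted isometry near the true support. Condition (A2) says that a residual of the size the algorithm actually produces rarely triggers a false coordinate.

\begin{thm}[Convergence without burn-in]\label{th:det}
Fix $\eps,\kappa$ as above. There is $C_0=C_0(\eps,\kappa)$, and for every $\delta\in(0,\eps/28]$ there is $\rho_0=\rho_0(\eps,\delta)>0$, with the following property. Let $\hat x$ be supported in $S$, with $|S|=s$ and $\|\hat x\|^2\le4s$. Put
\[ R_*=(1+\eps+2\alpha)^2\sqrt{s_*(\hat x)}+\eps\sqrt s . \]
Let $k$ be an integer with $C_0\delta^3s<k\le s$. Suppose that every $F\subset S^c$ with $|F|\le k$ satisfies
\begin{itemize}
\item[(A1)] $\|B_{S\cup F}^TB_{S\cup F}-I\|\le\delta$;
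\item[(A2)] $\big\|\big(|B_F^TB_Sh|-(1-3\eps)\big)_+\big\|\le\delta^2\|h\|$ for all $h\in\R^S$ with $\|h\|\le R_*$.
\end{itemize}
Then \eqref{eq:ipa}, with a prior $p_\rho$, $\rho\le\rho_0$, and the $(\eps,\kappa)$-schedule, satisfies
\[ \|x_{n+1}-\hat x\|\le C_0\sqrt s\,\tau_n\qquad\text{for all $n$ with }\sqrt s\,\tau_n\ge\delta^{-2}\|\xi\| . \]
\end{thm}

The bound on $\|\hat x\|$ is a normalization and can be met by rescaling $y$. The nonzero entries may be arbitrarily small.

\paragraph{Proof sketch.}
On a true coordinate of size $a$, the data step contracts the error by $1-\alpha$. The denoiser has restricted Lipschitz constant about $1+\lambda_n/a$ at that coordinate. The product is below one once $a>\tau_n$, so entries are recovered in decreasing order and the error is about $\tau_n\sqrt{s_*}$ at most. The main task is to count the false coordinates that \emph{ever} cross the threshold. A step-by-step count loses a factor $d/m$. We use an energy inequality to show that the interference varies slowly, and then apply a maximal inequality in time. Each true entry contributes only around its own scale, so the count stays bounded over infinitely many scales.

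\subsection{Application to sparse vectors}\label{sec:sparse}

\begin{cor}[Uniform and stable recovery]\label{cor:rip}
There are absolute constants $c,C>0$ with the following property. Suppose $\rho\le c$ and $\|B_T^TB_T-I\|\le c$ whenever $|T|\le2s$. With the $(1/10,1/1000)$-schedule, every $s$-sparse $\hat x$ with $\|\hat x\|^2\le4s$ satisfies $\|x_{n+1}-\hat x\|\le C\sqrt s\,\tau_n$ as long as $\sqrt s\,\tau_n\ge C\|\xi\|$.
\end{cor}

Stopping at the last such $n$ gives error $O(\|\xi\|)$. The hypothesis holds for Haar matrices with $O(s\log(ed/s))$ rows, and for randomly subsampled bounded orthonormal bases with $s\,\mathrm{polylog}(d)$ rows \cite{FR}.

\begin{thm}[Random measurements]\label{th:sharp}
Fix $\eta\in(0,1]$, $\eps=\eta/60$ and $\kappa\in(0,\eps^2/10]$. Let $s\to\infty$, while $s/d$, $m/d$ and $\rho$ tend to zero. Let $\hat x$ be $s$-sparse with $\|\hat x\|^2\le4s$, and let $A$ be a Haar matrix with
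\[ m\ge\big(2s_*(\hat x)+\eta s\big)\log(d/s). \]
With high probability, \eqref{eq:ipa} with prior $p_\rho$ and the $(\eps,\kappa)$-schedule satisfies
\[ \|x_{n+1}-\hat x\|\le C(\eta,\kappa)\sqrt s\,\exp\Big(-\frac{\kappa m}{2d}\,n\Big)\qquad\text{for all }n\ge0 . \]
\end{thm}

\begin{cor}[Signals from the prior]\label{cor:bayes}
Let $s\to\infty$, $\rho=s/d\to0$, $m/d\to0$ and $\hat x\sim p_\rho$. Put
\[ c_*=\sup_{t>0}t^{-2}\,\E\big[Z^2\mathbf 1_{|Z|\le t}\big]\approx0.214,\qquad Z\sim\mathcal N(0,1). \]
The conclusion of Theorem~\ref{th:sharp} holds if $m\ge(2c_*+2\eta)\,s\log(d/s)$.
\end{cor}

\begin{remark}[Comparison with message passing]
State evolution places the threshold of Bayes-optimal AMP at $m=\sup_\sigma\E\|D_\sigma(U+\sigma Z)-U\|^2/\sigma^2$ \cite{BM,Krz}. For small $\rho$, the denoiser misses the entries below $\sigma\sqrt{2\log(1/\rho)}$. To leading order this gives the same value $2c_*s\log(d/s)$. This comparison is not used in our proofs.
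\end{remark}

\begin{remark}[The factor $d/m$ is necessary]
Let $V_\sigma(x)=-\sigma^2\log\int e^{-\|x-u\|^2/2\sigma^2}dp_\rho(u)$. This function is nonnegative, nondecreasing in $\sigma$, and has Hessian at most $I$. For $n\ge1$, $x_{n+1}=x_n-P\nabla V_{\sigma_n}(x_n)$. Hence every nonincreasing schedule satisfies
\[ \sum_{n\ge1}\|x_{n+1}-x_n\|^2\le2V_{\sigma_1}(x_1)\le\|y\|^2+4\sigma_1^2\rho d , \]
where the last bound uses the atom of $p_\rho$ at zero. In the setting of Corollary~\ref{cor:bayes}, if $\sigma_1^2\le\alpha$, this gives $\|x_n\|^2=O(n\alpha s)$. So order $d/m$ steps are needed.
\end{remark}

\subsection{Application to general LR-GMMs}\label{sec:gmm}

Above one half, the algorithm works for every low-dimensional prior and every schedule tending to zero. For $\hat x\in\Sigma$, define
\[ \Delta(\sigma)=\inf_{t>0}\Big[t+\sigma\sqrt{-2\log p\{u:\|u-\hat x\|\le t\}}\Big], \]
which tends to zero with $\sigma$.

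\begin{prop}\label{prop:any}
For any prior, any $\hat x\in\Sigma$ and all $n\ge1$,
\[ \|x_{n+1}-\hat x\|\le2\delta_\Sigma^2\|x_n-\hat x\|+\Delta(\sigma_n). \]
\end{prop}

\begin{thm}[The worst-case threshold is one half]\label{th:half}
Let $A$ be a Haar matrix, with $d\to\infty$ and $m/d\to\bar\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] Suppose $\bar\alpha>1/2$. Take any LR-GMM with $K$ components of rank at most $r$, where $r+\log K=o(d)$. With high probability, $x_n\to\hat x$ for every $\hat x\in\Sigma$ and every schedule $\sigma_n\to0$.
\item[(b)] Suppose $\bar\alpha<1/2$. There is an LR-GMM $p$ with $d$ equally weighted components of rank one such that, with high probability over $A$ and $\hat x\sim p$, \emph{every} positive sequence $(\sigma_n)$ gives
\[ \inf_n\|x_n-\hat x\|\ge\|\hat x\|/\sqrt d . \]
\end{itemize}
\end{thm}

Two generic measurements already identify every point in the support of the prior in (b).

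\subsection{Application to stochastic solvers}\label{sec:stoch}

\begin{defn}[Replacement solver]
Fix positive levels $\sigma_0,\sigma_1,\dots$, in any order. A replacement solver computes $z_n=D_{\sigma_n}(q_n)$ at points
\[ q_n=a_nA^Ty+Pv_n+\gamma_n,\qquad a_n\in[0,1],\quad v_n\in\operatorname{conv}\{0,z_0,\dots,z_{n-1}\}. \]
The choice of $a_n$ and $v_n$ is arbitrary. Given $(A,\hat x)$, each $\gamma_n$ is a centered Gaussian with covariance at most $2\sigma_n^2I$. The $\gamma_n$ may be correlated.
\end{defn}

An ancestral diffusion step, in variance-exploding scaling, takes a convex combination of the iterate and its denoised version and adds Gaussian noise. Unrolling such steps from centered noise shows that the definition covers replacement sampling \cite{Song}, RePaint with its resampling loops \cite{RePaint}, and DDNM with ancestral steps \cite{DDNM}. It also covers \eqref{eq:ipa}, and the stochastic algorithm of \cite{KS} with a prescribed schedule.

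\begin{thm}\label{th:stoch}
Fix $\bar\alpha\in(0,1/2)$. Let $A$ be a Haar matrix with $m\le\bar\alpha d$, and let $s\to\infty$ with $s=o(d)$. There are $c=c(\bar\alpha)>0$ and a prior $p$ on $s$-sparse vectors in $\{0,\pm1\}^d$ such that the following holds. For $\hat x\sim p$ and any replacement solver using the exact denoisers of $p$, with high probability,
\[ \|z_n-\hat x\|\ge\|A^Ty+Pz_n-\hat x\|\ge\tfrac12\|\hat x\|=\tfrac12\sqrt s\qquad\text{for all }n\le e^{cs}. \]
\end{thm}

By Theorem~\ref{th:sharp}, replacing this true prior by $p_\rho$ lets \eqref{eq:ipa} recover the same signals from $(2+\eta)s\log(d/s)$ measurements.

\section{Discussion}

The number of measurements that the implicit prior algorithm needs is not determined by the intrinsic dimension of the prior. The Bernoulli--Gaussian prior lets a new component enter at an arbitrarily small amplitude, and there annealing alone reaches the message-passing threshold. In our two hard examples the iterate must cross a gap, and the data step cannot carry it past the midpoint unless $m>d/2$.

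Several questions remain. We do not prove that the algorithm fails below the bound of Theorem~\ref{th:sharp}. Our compressive results assume exact denoisers and independent supports, so they do not cover the fixed-cardinality prior of \cite{LT} or low-rank matrix priors. Our lower bounds do not apply to methods that enlarge the data step or differentiate through the denoiser.

\appendix

\section{Proofs for Section~\ref{sec:general}}

Put $q=1+1/\eps$ and $\omega=\delta^2/12$. Constants $C$ depend only on $\eps$ and $\kappa$, and in particular not on $\delta$ or $\alpha$. Since $e^{v^2-1}\ge v^2$,
\begin{equation}\label{eq:gbound}
|g_\Lambda(v)|\le\min\{|v|,|v|^{1-2\Lambda}\}\le1 .
\end{equation}

\begin{lem}\label{lem:scalar}
If $\rho$ is small enough in terms of $\eps$ and $\delta$, then for every $\sigma>0$ we have $\Lambda\ge1/\omega$ and the following hold. Here $\tau=\lambda/\alpha$ and $t=(1+\eps+2\alpha)\tau$.
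\begin{itemize}
\item[(i)] If $|u|\le(1-\eps)\lambda$, then $|D_\sigma(u)|\le\omega|u|$, $|\partial_uD_\sigma(u)|\le\omega$ and $|\sigma\partial_\sigma D_\sigma(u)|\le\omega|u|$.
\item[(ii)] For all $u,a\in\R$, $(|D_\sigma(u)-a|-|a|)_+\le(|u-a|-|a|)_+$.
\item[(iii)] If $|a|>t$, then for all $u\in\R$,
\[ |D_\sigma(u)-a|\le\Big(1+\frac\alpha{1+\eps}\Big)|u-a|+\alpha\omega|a|(t/|a|)^q+\sigma^2|a| . \]
\end{itemize}
\end{lem}

\begin{proof}
As $\rho\to0$, $\Lambda\to\infty$ uniformly in $\sigma$. Write $D_\sigma(u)=uw/(1+\sigma^2)$, where $w\in(0,1)$ has log-odds $-\Lambda+u^2/(2\sigma^2(1+\sigma^2))$.

In (i), $w\le e^{-\eps\Lambda}$. Applying $u\partial_u$ or $\sigma\partial_\sigma$ to the log-odds gives $O(\Lambda)$. So all three bounds hold with $O(\Lambda e^{-\eps\Lambda})$ in place of $\omega$. Part (ii) holds because $D_\sigma(u)$ is a convex combination of $u$ and $0$.

For (iii), put $G=|\lambda g_\Lambda(u/\lambda)|$. By \eqref{eq:den}, $|D_\sigma(u)-a|\le|u-a|+G+\sigma^2|a|$. We bound $G$ by \eqref{eq:gbound}.
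\begin{itemize}
\item If $|u|\le2\lambda$, then $|u-a|\ge(1+\eps)\tau$, so $G\le\alpha\tau\le\alpha|u-a|/(1+\eps)$.
\item If $2\lambda<|u|\le|a|/2$, then $|u-a|\ge\tau/2$, so $G\le\lambda/4\le\alpha|u-a|/2$.
\item If $|u|>\max\{2\lambda,|a|/2\}$, then $G\le\lambda\,2^{q+1-2\Lambda}(2\tau/|a|)^q\le\alpha\omega|a|(t/|a|)^q$. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:det}]
Define
\[ z_n=D_{\sigma_n}(x_n),\qquad e_n=\hat x-z_n,\qquad r_n=Be_n+\xi,\qquad \zeta_n=B^Tr_n-e_n . \]
Then $z_0=0$ and
\begin{equation}\label{eq:rec}
x_{n+1}=z_n+\alpha B^Tr_n=\hat x-(1-\alpha)e_n+\alpha\zeta_n .
\end{equation}
Recall that $\|B\|=\alpha^{-1/2}$. By \eqref{eq:ratio}, $\tau_n/\tau_{n+1}\le1+\alpha$. Call $N$ \emph{admissible} if $\sqrt s\,\tau_N\ge\delta^{-2}\|\xi\|$. The false coordinates selected up to time $n$ form the set
\[ F_n=\{i\notin S:\ |x_{l,i}|>(1-\eps)\lambda_l\text{ for some }l\le n\}. \]

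\medskip\noindent\textbf{Step 1: An envelope for the error.}
Let $t_n=(1+\eps+2\alpha)\tau_n$. Set $b_{n,i}=0$ if $\hat x_i=0$, and otherwise
\[ b_{n,i}=|\hat x_i|\min\Big\{1,\Big(\frac{t_n}{\min\{|\hat x_i|,t_0\}}\Big)^q\Big\}. \]
Put
\[ W_n=\|b_n\|+\sqrt s\,\tau_n^2+\delta^{-2}\|\xi\|,\qquad R_n=W_n/\tau_n . \]
We have $b_0=|\hat x|$. Both $b_n$ and $W_n$ are nonincreasing. Since $2q\kappa\le\eps/4$ and $\sigma_n^2\le\omega\lambda_n^2/2$,
\begin{equation}\label{eq:slow}
b_{n+1}\ge(1-\alpha\eps/4)b_n,\qquad W_{n+1}\ge(1-\alpha\eps/4)W_n,\qquad 2\sigma_n^2\sqrt s\le\alpha\omega W_n .
\end{equation}

For $|\hat x_i|\le t_0$,
\[ b_{n,i}^2=\int_{t_n}^\infty\hat x_i^2\,\mathbf 1_{|\hat x_i|\le v}\;2q\,t_n^{2q}v^{-2q-1}\,dv . \]
These entries therefore contribute at most $\frac q{q-1}s_*t_n^2=(1+\eps)s_*t_n^2$ to $\|b_n\|^2$. The other entries contribute at most $\|\hat x\|^2(\tau_n/\tau_0)^2\le\eps^2s\tau_n^2$. Hence
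\begin{equation}\label{eq:bn}
\|b_n\|\le R_*\tau_n .
\end{equation}

For $0<|\hat x_i|\le t_0$ we have $b_{n,i}/t_n\le\min\{|\hat x_i|/t_n,\,t_n/|\hat x_i|\}$. For the larger entries, $b_{n,i}/\tau_n\le|\hat x_i|\tau_n/\tau_0^2$. The other two terms of $R_n$ are geometric in $n$ and at most $C\sqrt s$ at admissible times. Summing geometric series with \eqref{eq:ratio}, we get for every admissible $N$
\begin{equation}\label{eq:sumR}
\max_{n\le N}R_n^2\le Cs,\qquad \sum_{n\le N}R_n^2\le Cs/\alpha .
\end{equation}

\medskip\noindent\textbf{Step 2: The error follows the envelope.}
In Steps 2 and 3, fix an admissible $N$ and a set $F$ with $F_N\subset F\subset S^c$ and $|F|\le k$. Put
\[ T=S\cup F,\qquad E_n=(|e_{n,T}|-b_{n,T})_+,\qquad \ell_n=\|z_{n,T^c}\|/\sqrt\alpha\ \ge\ \|Bz_{n,T^c}\| . \]
We claim that for $n\le N$,
\begin{equation}\label{eq:track}
\|E_n\|\le(28\delta/\eps)W_n,\qquad \ell_n\le\delta^2W_n .
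\end{equation}
Both left sides vanish at $n=0$. Assume \eqref{eq:track} at time $n$. We have $\|B_T\|\le2$ and
\begin{equation}\label{eq:zeta}
\zeta_{n,T}=(B_T^TB_T-I)e_{n,T}+B_T^T(\xi-Bz_{n,T^c}).
\end{equation}
Since $\delta\le\eps/28$, it follows that
\begin{equation}\label{eq:conseq}
\|e_{n,T}\|\le2W_n,\qquad\|\zeta_{n,T}\|\le3\delta W_n,\qquad\|r_n\|\le5W_n .
\end{equation}

Let $n<N$ and $i\in T$. If $|\hat x_i|\le t_{n+1}$, then $b_{n,i}=b_{n+1,i}=|\hat x_i|$. Lemma~\ref{lem:scalar}(ii) and \eqref{eq:rec} give
\[ E_{n+1,i}\le(1-\alpha)E_{n,i}+\alpha|\zeta_{n,i}| . \]
If $|\hat x_i|>t_{n+1}$, use Lemma~\ref{lem:scalar}(iii), the inequality $(1-\alpha)(1+\frac\alpha{1+\eps})\le1-\alpha\eps/2$, and \eqref{eq:slow}. They give
\[ E_{n+1,i}\le(1-\alpha\eps/2)E_{n,i}+2\alpha|\zeta_{n,i}|+\alpha\omega b_{n,i}+\sigma_n^2|\hat x_i| . \]
Taking norms,
\[ \|E_{n+1}\|\le\Big[\Big(1-\frac{\alpha\eps}2\Big)\frac{28\delta}\eps+6\alpha\delta+2\alpha\omega\Big]W_n\le\Big(1-\frac{\alpha\eps}4\Big)\frac{28\delta}\eps W_n\le\frac{28\delta}\eps W_{n+1}. \]
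Outside $T$, \eqref{eq:rec} gives
\begin{equation}\label{eq:xout}
\|x_{n+1,T^c}\|\le\sqrt\alpha\,(\ell_n+\|r_n\|)\le6\sqrt\alpha\,W_n .
\end{equation}
Lemma~\ref{lem:scalar}(i) applies to these entries, so $\ell_{n+1}\le6\omega W_n\le\delta^2W_{n+1}$. This proves \eqref{eq:track} and \eqref{eq:conseq} for all $n\le N$.

\medskip\noindent\textbf{Step 3: The interference varies slowly.}
We show that
\begin{equation}\label{eq:var}
\sum_{n<N}R_n\Big\|\frac{\zeta_{n+1,T}}{\tau_{n+1}}-\frac{\zeta_{n,T}}{\tau_n}\Big\|\le C\delta s .
\end{equation}

\emph{Shrinkage on $T$.} Put $\Lambda_n=\Lambda(\sigma_n)$, $u_n=x_n/\lambda_n$, $g_n=g_{\Lambda_n}(u_n)$ and $f_n=(\alpha B^Tr_n-\sigma_n^2z_n)/\lambda_n$. By \eqref{eq:den} and \eqref{eq:rec},
\[ \tilde u_n:=x_{n+1}/\lambda_n=u_n-g_n+f_n . \]
Since $\|z_{n,T}\|\le C\sqrt s$, \eqref{eq:slow} and \eqref{eq:conseq} give $\sigma_n^2\|z_{n,T}\|\le C\alpha W_n$ and $\|f_{n,T}\|\le CR_n$.

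Let $\Phi_\Lambda(v)=\int_0^vg_\Lambda\ge0$. Since $g_\Lambda'\le1$, for all real $u$ and $f$,
\begin{equation}\label{eq:diss}
\Phi_\Lambda\big(u-g_\Lambda(u)+f\big)\le\Phi_\Lambda(u)-\tfrac12g_\Lambda(u)^2+\tfrac12f^2 .
\end{equation}
Fix $i\in T$ and put $a_{n,i}=|x_{n+1,i}-\hat x_i|+b_{n,i}$. By \eqref{eq:rec} and \eqref{eq:conseq}, $\|a_{n,T}\|\le4W_n$. Also
\[ |u_{n+1,i}-\tilde u_{n,i}|\le\alpha|\tilde u_{n,i}|=|x_{n+1,i}|/\tau_n . \]
If $|x_{n+1,i}|\le a_{n,i}$, we absorb this difference into $f$ in \eqref{eq:diss}. Otherwise $b_{n,i}<|\hat x_i|$, so $|\hat x_i|>t_n$, and moreover $|x_{n+1,i}|>|\hat x_i|/2$. The bound $|g_\Lambda(v)|\le|v|^{-3}$ from \eqref{eq:gbound} then gives
\[ \Phi_{\Lambda_n}(u_{n+1,i})-\Phi_{\Lambda_n}(\tilde u_{n,i})\le\alpha|\tilde u_{n,i}|^{-2}\le4\alpha\tau_n^2/\hat x_i^2 . \]
In both cases,
\[ \Phi_{\Lambda_n}(u_{n+1,i})\le\Phi_{\Lambda_n}(u_{n,i})-\tfrac12g_{n,i}^2+f_{n,i}^2+\frac{a_{n,i}^2}{\tau_n^2}+\frac{4\alpha\tau_n^2}{\hat x_i^2}\mathbf 1_{|\hat x_i|>t_n}. \]
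The last term sums to at most $C$ over $n$.

To handle the change of $\Lambda$, write $2\Phi_\Lambda(v)=h_\Lambda(1)-h_\Lambda(1-v^2)$ with $h_\Lambda(w)=\Lambda^{-1}\log(1+e^{\Lambda w})$. The quantity $-\Lambda^2\partial_\Lambda h_\Lambda(w)$ is a binary entropy, so $|\partial_\Lambda\Phi_\Lambda|\le\Lambda^{-2}$. Since $\Lambda_n$ increases, all replacements of $\Lambda_n$ by $\Lambda_{n+1}$ together cost at most $1$ per coordinate. Telescoping from $u_0=0$, with $|T|\le2s$ and \eqref{eq:sumR}, gives
\begin{equation}\label{eq:sumg}
\sum_{n\le N}\|g_{n,T}\|^2\le Cs/\alpha .
\end{equation}

\emph{Movement on $T$.} Let $X_n=\|z_{n+1,T}-z_{n,T}\|$. Since
\[ z_{n+1}-z_n=\alpha B^Tr_n-\lambda_{n+1}g_{n+1}-\sigma_{n+1}^2z_{n+1}, \]
we have $X_n/\tau_n\le C\alpha R_n+\alpha\|g_{n+1,T}\|$. By Cauchy--Schwarz, \eqref{eq:sumR} and \eqref{eq:sumg},
\[ \mathcal X:=\sum_{n<N}R_nX_n/\tau_n\le Cs . \]

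\emph{Movement outside $T$.} Let $Y_n=\|z_{n+1,T^c}-z_{n,T^c}\|/\sqrt\alpha$. For $1\le n<N$ and $i\notin T$, we have $|x_{n,i}|\le(1-\eps)\lambda_n$ and $|x_{n+1,i}|\le(1-\eps)\lambda_{n+1}$. Change first the argument and then the noise level. Lemma~\ref{lem:scalar}(i) gives
\[ |z_{n+1,i}-z_{n,i}|\le\omega|x_{n+1,i}-x_{n,i}|+\omega\alpha|x_{n+1,i}| . \]
By \eqref{eq:rec},
\[ \|x_{n+1,T^c}-x_{n,T^c}\|\le\sqrt\alpha\,\big(Y_{n-1}+\|r_n-r_{n-1}\|\big)\le2\sqrt\alpha\,(Y_{n-1}+X_{n-1}). \]
With \eqref{eq:xout}, this yields
\[ Y_n\le\omega(2Y_{n-1}+2X_{n-1}+6\alpha W_n),\qquad Y_0\le6\omega W_0 . \]
The weights $R_n/\tau_n$ at most double in one step. So $\mathcal Y:=\sum_{n<N}R_nY_n/\tau_n$ satisfies $\mathcal Y\le\omega(4\mathcal Y+4\mathcal X+Cs)$, and therefore $\mathcal Y\le C\omega s$.

Finally, by \eqref{eq:zeta} and \eqref{eq:conseq}, the norm in \eqref{eq:var} is at most $(\delta X_n+2Y_n+3\alpha\delta W_n)/\tau_n$. The sum is thus at most $\delta\mathcal X+2\mathcal Y+3\alpha\delta\sum_{n<N}R_n^2\le C\delta s$.

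\medskip\noindent\textbf{Step 4: Counting false coordinates.}
We claim that $|F_N|<k$ for every admissible $N$. If not, since $F_0=\emptyset$, there is an admissible $N$ with $|F_N|<k\le|F_{N+1}|$. Choose $F$ with $F_N\subset F\subset F_{N+1}$ and $|F|=k$. Steps 2 and 3 apply to this pair. Put
\[ \psi_n=\big(|\zeta_{n,F}|/\tau_n-(1-3\eps)\big)_+ . \]
Let $i\in F$ be first selected at time $n+1\le N+1$. Then $|z_{n,i}|\le\omega\lambda_n$ and $x_{n+1,i}=(1-\alpha)z_{n,i}+\alpha\zeta_{n,i}$. Hence
\[ |\zeta_{n,i}|/\tau_n\ge(1-\eps)e^{-2\kappa}-\omega\ge1-2\eps . \]
So $\max_{n\le N}\psi_{n,i}\ge\eps$ for every $i\in F$.

Let $h_n$ be obtained by clipping each entry of $e_{n,T}$ to $[-b_{n,i},b_{n,i}]$. It is supported in $S$, satisfies $\|h_n\|\le\min\{R_*\tau_n,W_n\}$ by \eqref{eq:bn}, and has $\|e_{n,T}-h_n\|=\|E_n\|$. By (A1), \eqref{eq:track} and \eqref{eq:zeta},
\[ \|\zeta_{n,F}-B_F^TB_Sh_n\|\le C\delta^2W_n . \]
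Applying (A2) to $h_n/\tau_n$ gives $\|\psi_n\|\le C\delta^2R_n$. Now telescope $\psi_{n,i}^2$, and use Cauchy--Schwarz, \eqref{eq:sumR} and \eqref{eq:var}:
\[ k\eps^2\le\sum_{i\in F}\max_{n\le N}\psi_{n,i}^2\le\|\psi_0\|^2+\sum_{n<N}\big(\|\psi_n\|+\|\psi_{n+1}\|\big)\|\psi_{n+1}-\psi_n\|\le C\delta^3s . \]
For $C_0$ large enough, this contradicts $k>C_0\delta^3s$.

Step 2 therefore applies at every admissible $n$, with $F=F_n$. We conclude that
\[ \|x_{n+1}-\hat x\|\le\|Pe_n\|+\|\xi\|\le\|e_{n,T}\|+\ell_n+\|\xi\|\le3W_n\le C\sqrt s\,\tau_n . \qedhere \]
\end{proof}

\section{Proofs for Section~\ref{sec:sparse}}

\begin{proof}[Proof of Corollary~\ref{cor:rip}]
Fix $\delta\le1/280$ with $C_0\delta^3<1$. Take $k=s$ and $c=\min\{\delta^2,\rho_0\}$. Then (A1) holds, and (A2) follows from $\|B_F^TB_S\|\le\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Put $L=\log(d/s)\to\infty$, so that $m\ge\eta sL$. Fix $\delta\le\eps/28$ with $C_0\delta<\eta/32$, and set
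\[ k=\lceil\eta\delta^2s/32\rceil,\qquad k'=\lceil\eta\delta^4s/8\rceil\le k . \]
Then $C_0\delta^3s<k\le s$. It remains to verify (A1) and (A2).

We use the standard bounds for an $a\times b$ standard Gaussian matrix with $a\ge b$: its singular values lie within $\sqrt b+u$ of $\sqrt a$, except with probability $2e^{-u^2/2}$ \cite[Ch.~9]{FR}. For a union bound over sets of size $j\in\{k,k'\}$ we take
\[ u^2=2j\log(ed/j)+s=(2+o(1))jL . \]

Let $G$ be $m\times d$ with independent $\mathcal N(0,1/m)$ entries. We may take $A=(GG^T)^{-1/2}G$, so that $B^TB=G^T(\alpha GG^T)^{-1}G$. Since $\alpha\to0$, $\|\alpha GG^T-I\|=o(1)$ with high probability. Uniformly over $|F|\le k$, the singular values of $G_{S\cup F}$ lie within
\[ \sqrt{2kL/m}+o(1)\le\delta/4+o(1) \]
of $1$. Consequently $\|B_{S\cup F}^TB_{S\cup F}-G_{S\cup F}^TG_{S\cup F}\|=o(1)$ uniformly, and (A1) holds.

Next, $\|G_S\|=1+o(1)$. Given $G_S$, and for $F'\subset S^c$ of size $k'$, the matrix $G_{F'}^TG_S$ is distributed as $m^{-1/2}\Gamma(G_S^TG_S)^{1/2}$, with $\Gamma$ a $k'\times s$ standard Gaussian matrix. The union bound gives, with high probability,
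\[ \chi:=\max_{F'}\|B_{F'}^TB_S\|\le\sqrt{\frac{2k'L}m}+o(1)\le\sqrt{\frac{k'}{s_*+\eta s/2}}+o(1)\le\delta^2 . \]
For $\alpha\le\eps/2$ we have $R_*\le\sqrt{s_*}+6\eps\sqrt s$. Since $s_*\le s$, we also have $\sqrt{s_*+\eta s/2}-\sqrt{s_*}\ge\eta\sqrt s/5=12\eps\sqrt s$. Hence $R_*\le(1-4\eps)\sqrt{s_*+\eta s/2}$, and eventually
\[ \chi R_*<(1-3\eps)\sqrt{k'} . \]
So if $\|h\|\le R_*$, fewer than $k'$ entries of $B_{S^c}^TB_Sh$ exceed $1-3\eps$ in magnitude. Those entries have norm at most $\chi\|h\|\le\delta^2\|h\|$. This is (A2). Theorem~\ref{th:det} and \eqref{eq:ratio} finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bayes}]
With high probability, $\|\hat x\|_0$ and $\|\hat x\|^2$ both equal $(1+o(1))s$. The functions $u\mapsto t^{-2}u^2\mathbf 1_{|u|\le t}$ have total variation $4$. The Glivenko--Cantelli theorem therefore gives $s_*(\hat x)/s\to c_*$ in probability. Apply Theorem~\ref{th:sharp} conditionally on $\hat x$.
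\end{proof}

\section{Proofs for Section~\ref{sec:gmm}}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
Put $h=x_n-\hat x\in\ker A$, $h'=x_{n+1}-\hat x$, $\sigma=\sigma_n$ and $\Delta=\Delta(\sigma)$. Let $U$ follow the denoising posterior at $x_n$. Its relative entropy with respect to $p$ is nonnegative, which gives
\[ \E\|U-x_n\|^2\le-2\sigma^2\log\int e^{-\|u-x_n\|^2/2\sigma^2}dp(u)\le(\|h\|+\Delta)^2 . \]
The second inequality restricts the integral to a ball around $\hat x$. With $V=U-\hat x$ we have $h'=P\,\E V$ and $\langle\E V,h\rangle=\langle h',h\rangle$. Therefore
\[ \|h'\|^2\le\delta_\Sigma^2\,\E\|V\|^2\le\delta_\Sigma^2\big(2\|h'\|\|h\|+2\Delta\|h\|+\Delta^2\big). \]
If $\|h'\|>2\delta_\Sigma^2\|h\|+\Delta$, then $\|h'\|(\|h'\|-2\delta_\Sigma^2\|h\|)>2\delta_\Sigma^2\Delta\|h\|+\Delta^2$. Since $\delta_\Sigma\le1$, this is a contradiction.
\end{proof}

\begin{lem}\label{lem:haar}
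Let $A$ be a Haar matrix. Fix $M$ subspaces of dimension at most $r$, with $r+\log M=o(d)$. With high probability, $\langle u,Qv\rangle=\alpha\langle u,v\rangle+o(1)$ uniformly over unit vectors $u,v$ lying in one common subspace of the family.
\end{lem}

\begin{proof}
For a fixed unit vector $v$, concentration on the sphere gives $\Pr(|\langle v,Qv\rangle-\alpha|>t)\le2e^{-cdt^2}$. Take a union bound over a $1/4$-net of each unit sphere, which has at most $9^r$ points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:half}]
(a) Apply Lemma~\ref{lem:haar} to the sums of pairs of component subspaces. It gives $2\delta_\Sigma^2\le2(1-\bar\alpha)+o(1)<1$. Proposition~\ref{prop:any} then gives convergence.

(b) Index the coordinates by $0,\dots,d-1$. Put
\[ \theta=(\log d)^{1/4}/\sqrt d,\qquad u_0=\ee_0,\qquad u_j=\ee_0+\theta\ee_j\quad(j\ge1). \]
Let $p$ be the equally weighted LR-GMM on the lines $\R u_j$. With high probability $\hat x$ is not on $\R u_0$, so by symmetry we may take $\hat x=\gamma u_1$ with $\gamma>0$.

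The vector $(Q_{j0})_{j\ge1}$ is rotationally invariant, with squared norm $Q_{00}(1-Q_{00})$. Represent its direction by a normalized Gaussian vector. Together with Lemma~\ref{lem:haar}, this shows that with high probability:
\begin{itemize}
\item $\max_{i,j}|Q_{ij}-\bar\alpha\mathbf 1_{i=j}|=o(1)$ and $|Q_{10}|=o(\theta)$;
\item for each sign, at least $\sqrt d$ indices $j\ge2$ satisfy $\pm Q_{j0}\ge\theta(\log d)^{1/8}$.
\end{itemize}
The second point holds because the corresponding Gaussian tail probability is $d^{-o(1)}$. All $o(1)$ terms below are uniform in $n$ and in the schedule.

Put $\eps=1/2-\bar\alpha$. We prove by induction that $D_{\sigma_n}(x_n)=\gamma\sum_ja_ju_j$ with
\begin{equation}\label{eq:inv}
a_j\ge0,\qquad \bar a:=\sum_ja_j\le2,\qquad a_1\le2d^{-\eps/30}.
\end{equation}
This holds at $n=0$. Assume it at time $n$, and write $v=x_{n+1}/\gamma$. Then
\[ v_0=\bar\alpha+(1-\bar\alpha)\bar a+o(1),\qquad v_j=Q_{j0}(1-\bar a)+\theta\big((1-\bar\alpha)a_j+\bar\alpha\mathbf 1_{j=1}+o(1)\big)\quad(j\ge1). \]
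In particular $v_1=\theta(\bar\alpha+o(1))$, and $\langle v,u_j\rangle/\|u_j\|^2=v_0+o(1)\in(0,2)$ for every $j$. By \eqref{eq:gmm}, the new coefficients lie in $[0,2w_j]$. It suffices to prove $w_1\le d^{-\eps/30}$.

Suppose $|1-\bar a|\ge\eps$. Then at least $\sqrt d$ indices have $v_j\ge v_1$, hence $w_j\ge w_1$. So $w_1\le d^{-1/2}$.

Suppose $|1-\bar a|<\eps$. Then $v_0\ge1-\eps=2\bar\alpha+\eps$. By \eqref{eq:gmm}, $w_j\propto e^{tS_j}$ for some $t>0$, where $S_0=0$ and
\[ S_j=\frac{2v_0v_j/\theta+v_j^2-v_0^2}{1+\theta^2}\qquad(j\ge1). \]
We have $S_1=v_0(2\bar\alpha-v_0)+o(1)\le-\eps/3$. At least $\sqrt d$ indices have $v_j\ge-o(\theta)$, hence $S_j\ge-5$. Using $1+X\ge X^{\eps/15}$,
\[ w_1\le\frac{e^{-t\eps/3}}{1+\sqrt d\,e^{-5t}}\le d^{-\eps/30}. \]

This proves \eqref{eq:inv}. Coordinate $1$ of $x_{n+1}$ is therefore always $\gamma\theta(\bar\alpha+o(1))$, while $\hat x_1=\gamma\theta$. The error is at least $\gamma\theta/2\ge\|\hat x\|/\sqrt d$.
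\end{proof}

\section{Proofs for Section~\ref{sec:stoch}}

\begin{proof}[Proof of Theorem~\ref{th:stoch}]
Put $\eps=(1/2-\bar\alpha)/5$. By Hoeffding's inequality and a union bound, for large $s$ there is a set $\mathcal C\subset\{\pm1\}^s\times\{0\}^{d-s}$ with
\[ H:=\log|\mathcal C|\ge\eps^2s/5,\qquad |\langle u,u'\rangle|\le\eps s\quad\text{for distinct }u,u'\in\mathcal C . \]
Let $p$ put mass $e^{-H/4}$ at zero and spread the rest uniformly on $\mathcal C$. With high probability $\hat x\in\mathcal C$ and, by Lemma~\ref{lem:haar},
\[ \langle Q\hat x,\hat x\rangle\le(\bar\alpha+\eps)s,\qquad \langle Pu,\hat x\rangle\le2\eps s\quad\text{for all }u\in\mathcal C\setminus\{\hat x\}. \]
Each event $\langle\gamma_n,\hat x\rangle>\sigma_n\sqrt{2\eps Hs}$ has conditional probability at most $e^{-\eps H/2}$. So with high probability none occurs for $n\le e^{\eps H/4}$.

We show by induction that, at these times, the denoising posterior gives weight at most $\eps$ to $\hat x$. Suppose this holds before time $n$. Then $v_n$ is a convex combination of atoms with weight at most $\eps$ on $\hat x$, so $\langle Pv_n,\hat x\rangle\le3\eps s$. Hence
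\[ \langle q_n,\hat x\rangle\le(1/2-\eps)s+\sigma_n\sqrt{2\eps Hs}. \]
Put $X=\sqrt s/\sigma_n$. The posterior weight of $\hat x$, divided by that of zero, is at most
\[ e^{-3H/4}\exp\Big(\frac{\langle q_n,\hat x\rangle-s/2}{\sigma_n^2}\Big)\le e^{-3H/4}\exp\big(-\eps X^2+X\sqrt{2\eps H}\big)\le e^{-H/4}\le\eps . \]
This completes the induction. It follows that $\langle A^Ty+Pz_n,\hat x\rangle\le(\bar\alpha+4\eps)s\le s/2$, so
\[ \|z_n-\hat x\|\ge\|P(z_n-\hat x)\|=\|A^Ty+Pz_n-\hat x\|\ge\sqrt s/2 . \]
The theorem holds with $c=\eps^3/20$.
\end{proof}

\end{document}
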